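\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Hi}{{\cal H}_\infty}
\newcommand{\LxiN}{\mathcal{L}_{\xi}^N}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Dm}{\overline{\mathbb{D}}^m}
\newcommand{\Tm}{\mathbb{T}^m}

\title{\LARGE \bf The Limit of the Two-Sided Chebyshev Predictor\\
for $\Hi$ Norms of Time-Delay Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gumussoy and Michiels predict the $\Hi$ norm of a time-delay system from a rational model, obtained by collocation on $2N+1$ points placed symmetrically in the past and the future. We ask what this prediction converges to. For the Chebyshev extremal mesh we prove that the underlying approximation of a delay has gain at most one, for every order, delay and frequency. We then show that it approaches the exact delay followed by a real low-pass filter, which is the same for all fixed positive delays. This determines the limit of the prediction for every strongly stable delay differential algebraic system of index one. For retarded systems the limit is the $\Hi$ norm. In general it is an explicit third quantity, which can lie strictly between the $\Hi$ norm and the strong $\Hi$ norm. It equals the $\Hi$ norm for all such systems with given delays if and only if the coefficients of every integer relation among the delays sum to zero. On an equidistant mesh the prediction can diverge even for a retarded system.
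\end{abstract}

\section{Introduction}

Level set methods \cite{bbk,bs} find the global maximum of a singular value plot, and are therefore the usual tool for the $\Hi$ norm of a finite dimensional system. For a time-delay system they are applied to a rational model, after which a local correction removes the discretization error. The level set step searches the whole frequency axis of the model, including the part where the model is inaccurate. If the highest peak lies there, the correction starts from the wrong place.

The model of Gumussoy and Michiels \cite{gm} has an unusual origin. They discretize a Hamiltonian operator with both delayed and advanced terms, so their mesh covers $[-\tau_{\max},\tau_{\max}]$ and has the present time as its \emph{midpoint}. The effect is to replace each $e^{-\tau_i s}$ by a value $p_N(-\tau_i;s)$ of a single collocation polynomial. The order of the model is thus independent of the number of delays.

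We study this substitution for transfer functions
\begin{equation}\label{G}
{\textstyle G(s)=C\left(sE-A_0-\sum_{i=1}^m A_ie^{-\tau_is}\right)^{-1}B+D}
\end{equation}
with real matrices, where $E$ and the $A_i$ are $n\times n$. Time is scaled so that $0<\tau_1<\dots<\tau_m=1$. The retarded systems of \cite{gm} have $E=I$. A singular $E$ allows neutral systems and interconnections \cite{ddae}. The model is
\begin{equation}\label{GN}
G_N(s)=C\Big(sE-A_0-\sum_{i=1}^m A_ip_N(-\tau_i;s)\Big)^{-1}B+D,
\end{equation}
and our question is: \emph{what is the limit of $\|G_N\|_\infty$?}

The closest work is the journal version \cite{mg} of \cite{gm}. Its Proposition~4.1 assumes that $|p_N(-\tau_0;j\omega)|\le1$ for a feedthrough delay $\tau_0$, and the text after it asserts that the Chebyshev extremal mesh has this property. No proof accompanies that assertion, and we know of none. Scholl \cite[Thm.~5.1]{scholl} proves convergence of the $\Hi$ norm for retarded systems with one delay under the Legendre tau method, which reduces to an all-pass Pad\'e approximation. Provoost and Michiels \cite{pm} treat several delays and singular $E$ for the $\mathcal H_2$ norm. Their convergence theorem assumes suitable behavior of the rational approximation and preservation of stability. The strong $\Hi$ norm, which accounts for small delay perturbations, is characterized and computed in \cite{ddae}. The discretizations in \cite{ddae,scholl,pm} use the one-sided interval $[-\tau_{\max},0]$, to which our results do not apply.

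Section~\ref{sec:bound} proves the asserted inequality in a stronger form, for both Chebyshev meshes. Section~\ref{sec:filter} describes $p_N$ uniformly on the imaginary axis for the extremal mesh. Section~\ref{sec:limit} uses this to find the limit of $\|G_N\|_\infty$ for strongly stable systems of index one, and to decide for which delays the limit is always correct. Section~\ref{sec:ex} has two examples, and Section~\ref{sec:conc} concludes. The two longer proofs are in the Appendix.

\textbf{Notation:}\\[.1cm]
\begin{tabular}{rp{6.2cm}}
$j$: & the imaginary unit,\\
$\|A\|$: & the largest singular value of $A$,\\
$\|G\|_\infty$: & $\sup_{\omega\ge0}\|G(j\omega)\|$,\\
$\Dm,\ \Tm$: & the sets of $z\in\mathbb C^m$ with all $|z_i|\le1$, and with all $|z_i|=1$,\\
$z^k$: & $z_1^{k_1}\cdots z_m^{k_m}$ for $k\in\Z^m$,\\
$\zeta(\omega)$: & $(e^{-j\omega\tau_1},\dots,e^{-j\omega\tau_m})$,\\
$\nu$: & the degree $2N$,\\
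$X\lesssim Y$: & $X\le KY$ with an absolute constant $K$.
\end{tabular}\\[.1cm]
For a stable system $\|G\|_\infty$ is the $\Hi$ norm. The model $G_N$ need not be stable, and $\|G_N\|_\infty$ is the number that a level set method computes for it.

\section{Contractivity of the Collocation Polynomial}\label{sec:bound}

Consider a mesh $\theta_{-N}<\dots<\theta_N$ in $[-1,1]$ with $\theta_{-i}=-\theta_i$. The polynomial $p_N(\cdot\,;s)$ has degree at most $\nu$ and satisfies
\begin{equation}\label{colloc}
p_N(0;s)=1,\qquad p_N'(\theta_i;s)=s\,p_N(\theta_i;s),\quad i\ne0.
\end{equation}
We have $p_N(t;0)=1$, and negative frequencies follow by conjugation. For $\omega>0$ define
\begin{align*}
w(t)&={\textstyle\prod_{i=1}^N(1-t^2/\theta_i^2)},\\
F(t;\omega)&={\textstyle\sum_{k=0}^{\nu}w^{(k)}(t)\,(j\omega)^{-k}},\\
J(t;\omega)&={\textstyle j\omega\int_0^te^{-j\omega z}w(z)\,dz}.
\end{align*}
The coefficients of the even polynomial $w$ alternate in sign. Hence
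\begin{equation}\label{dN}
d_N(\omega):=F(0;\omega)=\sum_{k=0}^N|w^{(2k)}(0)|\,\omega^{-2k},
\end{equation}
which decreases strictly from $\infty$ to $1$. The first formula below is classical for tau and collocation methods \cite{lanczos}, \cite[Sec.~IV.3]{hw}.

\begin{proposition}\label{prop:rep}
For every symmetric mesh and $s=j\omega$ with $\omega>0$, problem (\ref{colloc}) has the unique solution
\begin{equation}\label{rep}
p_N(t;j\omega)=\frac{F(t;\omega)}{d_N(\omega)}
=e^{j\omega t}\Big(1-\frac{J(t;\omega)}{d_N(\omega)}\Big).
\end{equation}
For real $t$, $p_N(-t;j\omega)=\overline{p_N(t;j\omega)}$.
\end{proposition}

\noindent\textbf{Proof.\ } The collocation conditions say that $p_N-p_N'/(j\omega)$ is a constant multiple of $w$. The only polynomial solution of
\begin{equation}\label{ode}
F-F'/(j\omega)=w
\end{equation}
is $F$, which gives the first equality. By (\ref{ode}), $(e^{-j\omega t}F)'=-j\omega e^{-j\omega t}w$, which gives the second. The symmetry holds because $w$ is real and even. \hfill$\Box$

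The two Chebyshev meshes are the \emph{extremal mesh} $\theta_i=\sin(i\pi/\nu)$ and the \emph{root mesh} $\theta_i=\sin(i\pi/(\nu+1))$. For them $w(\sin\phi)$ equals, respectively,
\begin{equation}\label{w}
\frac{\cos\phi\,\sin\nu\phi}{\nu\sin\phi}
\qquad\text{and}\qquad
\frac{\sin(\nu+1)\phi}{(\nu+1)\sin\phi}.
\end{equation}

\begin{theorem}\label{thm:bound}
For either Chebyshev mesh, every $N\ge1$ and every $\omega\in\R$, there are $\mu_k\ge0$ with $\sum_k\mu_k=1$ such that
\[
|p_N(\sin\phi;j\omega)|^2=\sum_{k=0}^{2N}\mu_k\cos2k\phi,\qquad\phi\in\R.
\]
In particular, $|p_N(t;j\omega)|\le1$ for all $t\in[-1,1]$.
\end{theorem}

\noindent\textbf{Proof.\ } See the Appendix.

Thus the hypothesis of \cite[Prop.~4.1]{mg} holds for every $\tau_0\in[0,1]$.

We also need an accuracy estimate. For both meshes $|w|\le1$ on $[-1,1]$, and the leading coefficient of $w$ has modulus at least $2^{\nu}/(2\nu)$. Keep only the last term of (\ref{dN}) and use $\nu!\ge(\nu/e)^\nu$. Then (\ref{rep}) gives, for $|t|\le1$ and $\omega\ge0$,
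\begin{equation}\label{acc}
|p_N(t;j\omega)-e^{j\omega t}|\le\varepsilon_N(\omega):=4N\omega\Big(\frac{e\omega}{4N}\Big)^{2N}.
\end{equation}

\section{Low-Pass Limit}\label{sec:filter}

Theorem~\ref{thm:bound} places the vector $(p_N(-\tau_i;j\omega))_{i=1}^m$ in $\Dm$. To find the limit of the norm we must know which part of $\Dm$ it visits. Define $r_N(0)=1$ and
\begin{equation}\label{rN}
r_N(\omega)=\max\Big\{0,\ 1-\frac{d_N(2N)}{d_N(\omega)}\Big\},\qquad\omega>0.
\end{equation}
This function is continuous, decreases strictly from $1$ to $0$ on $[0,2N]$, and vanishes afterwards.

\begin{theorem}\label{thm:filter}
For the extremal mesh the following hold as $N\to\infty$.
\begin{enumerate}
\item For fixed $\delta\in(0,1]$, uniformly in $\delta\le|t|\le1$ and $\omega\ge0$,
\[
p_N(t;j\omega)=r_N(\omega)e^{j\omega t}+O\Big(\frac{\log\log N}{\log N}\Big).
\]
\item Fix $r\in(0,1)$ and define $\omega_N$ by $r_N(\omega_N)=r$. Then $\omega_N/(2N)\to1$, and $r_N(\omega_N+h)\to r$ uniformly for $h$ in bounded sets.
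\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.\ } See the Appendix.

On the scale of $N$ the filter is ideal, with cut-off frequency $2N$. On the scale of the oscillations of $e^{j\omega t}$ its transition band is long. In that band all delays are attenuated by asymptotically the same real factor, and their phases remain asymptotically correct.

\section{Limit of the Predicted Norm}\label{sec:limit}

After constant changes of variables and equations, which affect neither $G$ nor $G_N$, we can take $E=\mathrm{diag}(I,0)$. Either block may be empty. Partition $B$, $C$ and $A(z)=A_0+\sum_{i=1}^m z_iA_i$ accordingly. We call (\ref{G}) \emph{admissible} if
\begin{enumerate}
\item[(A1)] $A_{22}(z)$ is non-singular for all $z\in\Dm$;
\item[(A2)] $j\omega E-A(\zeta(\omega))$ is non-singular for all $\omega\in\R$.
\end{enumerate}
For $E=I$ the first condition is void, so every exponentially stable retarded system is admissible. More generally, suppose that the system has index one ($A_{22}(0)$ is non-singular) and is strongly stable (its exponential stability survives small changes of the delays). Then $A_{22}(0)^{-1}A_{22}(z)-I$ has spectral radius less than one on $\Dm$ \cite[Thm.~2.1, Lemma~3.1]{pm}, so the system is admissible.

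Put $T(s,z)=C(sE-A(z))^{-1}B+D$ and
\[
T_a(z)=D-C_2A_{22}(z)^{-1}B_2 .
\]
Eliminating the algebraic variables gives $T=T_a+\tilde C(sI-\tilde A)^{-1}\tilde B$, where
\begin{gather*}
\tilde A=A_{11}-A_{12}A_{22}^{-1}A_{21},\quad
\tilde B=B_1-A_{12}A_{22}^{-1}B_2,\\
\tilde C=C_1-C_2A_{22}^{-1}A_{21}
\end{gather*}
are functions of $z$. Let $a$ and $b$ be the maxima of $\|\tilde A\|$ and $\|\tilde C\|\|\tilde B\|$ on $\Dm$. Then
\begin{equation}\label{hf}
\|T(j\omega,z)-T_a(z)\|\le\frac{b}{\omega-a},\qquad\omega>a,\ z\in\Dm.
\end{equation}
We compare two high-frequency gains,
\[
\gamma_a=\max_{z\in\Tm}\|T_a(z)\|,\qquad
\gamma_{\rm rad}=\sup_{\substack{0\le r\le1\\ \omega\in\R}}\|T_a(r\zeta(\omega))\|.
\]
By the maximum principle $\gamma_a$ is also the maximum over $\Dm$, so $\gamma_{\rm rad}\le\gamma_a$. The number
\[
\gamma_s=\max\{\|G\|_\infty,\gamma_a\}
\]
is the strong $\Hi$ norm of a strongly stable system \cite{ddae}. For $E=I$ we have $\gamma_{\rm rad}=\gamma_a=\|D\|\le\|G\|_\infty$.

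We first record what follows from contractivity and (\ref{acc}).

\begin{proposition}\label{prop:strong}
Consider an admissible system and either Chebyshev mesh.
\begin{enumerate}
\item Let $\xi>\gamma_a$ and $\omega_\xi=a+b/(\xi-\gamma_a)$. Then $\|G_N(j\omega)\|<\xi$ for all $\omega>\omega_\xi$ and all $N\ge1$.
\item $\max\{\|G_N\|_\infty,\gamma_a\}=\gamma_s+O(1/N)$.
\item If $\|G\|_\infty>\gamma_a$, there is a constant $K$ such that, for all large $N$,
\[
\big|\,\|G_N\|_\infty-\|G\|_\infty\big|\le(K/N)^{2N}.
\]
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof.\ } We have $G(j\omega)=T(j\omega,\zeta(\omega))$ and $G_N(j\omega)=T(j\omega,\zeta_N(\omega))$, where $\zeta_N(\omega)=(p_N(-\tau_i;j\omega))_{i=1}^m$. By Theorem~\ref{thm:bound}, $\zeta_N(\omega)\in\Dm$. Hence for $\omega>a$,
\begin{equation}\label{tail}
\max\{\|G(j\omega)\|,\|G_N(j\omega)\|\}\le\gamma_a+\frac{b}{\omega-a},
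\end{equation}
which proves 1).

The inverse of $j\omega E-A(\zeta(\omega))$ is bounded on $\omega\ge0$. On compact sets this follows from (A2), and for large $\omega$ it follows from (\ref{hf}) with $B=C=I$ and $D=0$. By (\ref{acc}) and a Neumann series, there is $K_0$ such that for all large $N$,
\begin{equation}\label{low}
\|G_N(j\omega)-G(j\omega)\|\le K_0\,\varepsilon_N(\omega),\quad0\le\omega\le N.
\end{equation}
Here $\varepsilon_N(\omega)\le4N^2(e/4)^{2N}$. Using (\ref{low}) on $[0,N]$ and (\ref{tail}) on $[N,\infty)$ proves 2).

For 3), fix $\xi$ with $\gamma_a<\xi<\|G\|_\infty$. By (\ref{tail}) and (\ref{low}), both norms are attained in $[0,\omega_\xi]$ when $N$ is large. They therefore differ by at most $K_0\varepsilon_N(\omega_\xi)$. \hfill$\Box$

\begin{remark}
For $E=I$, the imaginary eigenvalues of the matrix $\LxiN$ of \cite[Sec.~V]{gm} mark the frequencies at which $G_N$ has the singular value $\xi$. On a Chebyshev mesh and for $\xi>\|D\|$, their moduli are therefore at most
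\[
{\textstyle\sum_{i=0}^m\|A_i\|+\|B\|\|C\|/(\xi-\|D\|)},
\]
whatever the value of $N$.
\end{remark}

The main result is the following.

\begin{theorem}\label{thm:limit}
For every admissible system, the models on the extremal mesh satisfy
\[
\lim_{N\to\infty}\|G_N\|_\infty=\max\{\|G\|_\infty,\ \gamma_{\rm rad}\}.
\]
\end{theorem}

\noindent\textbf{Proof.\ } By (\ref{low}), the supremum of $\|G_N(j\omega)\|$ over $[0,N]$ tends to $\|G\|_\infty$. It remains to show that the supremum $S_N$ over $[N,\infty)$ tends to $\gamma_{\rm rad}$.

The function $T_a$ is uniformly continuous on $\Dm$. Theorem~\ref{thm:bound}, (\ref{hf}) and Theorem~\ref{thm:filter} with $\delta=\tau_1$ give
\begin{equation}\label{unif}
\sup_{\omega\ge N}\big\|G_N(j\omega)-T_a\big(r_N(\omega)\zeta(\omega)\big)\big\|\to0.
\end{equation}
Thus $\limsup S_N\le\gamma_{\rm rad}$.

Conversely, fix $r\in(0,1)$, $\omega_0\in\R$ and $\epsilon>0$. Since $\zeta$ is almost periodic, there is $L$ such that every interval of length $L$ contains a point $\omega$ with $|\zeta(\omega)-\zeta(\omega_0)|<\epsilon$. Choose such a point $\hat\omega_N$ in $[\omega_N,\omega_N+L]$, with $\omega_N$ as in Theorem~\ref{thm:filter}. Then $\hat\omega_N\ge N$ for large $N$, and $r_N(\hat\omega_N)\to r$. Evaluate (\ref{unif}) at $\hat\omega_N$, let $N\to\infty$, and then let $\epsilon\to0$. This gives $\liminf S_N\ge\|T_a(r\zeta(\omega_0))\|$. By continuity, the supremum of the right-hand side over $r\in(0,1)$ and $\omega_0$ is $\gamma_{\rm rad}$. \hfill$\Box$

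The limit lies between $\|G\|_\infty$ and $\gamma_s$. Whether it always equals one of them is decided by the integer relations among the delays,
\[
\Lambda=\{k\in\Z^m:\ k_1\tau_1+\dots+k_m\tau_m=0\}.
\]

\begin{corollary}\label{cor:arith}
Fix the delays and use the extremal mesh.
\begin{enumerate}
\item $\|G_N\|_\infty\to\|G\|_\infty$ for all admissible systems if and only if $k_1+\dots+k_m=0$ for every $k\in\Lambda$.
\item $\|G_N\|_\infty\to\gamma_s$ for all admissible systems if and only if $\Lambda=\{0\}$.
\end{enumerate}
Both equivalences remain true within the class of strongly stable systems of index one.
\end{corollary}

\noindent\textbf{Proof.\ } By Kronecker's theorem, the closure of $\zeta(\R)$ is
\[
H=\{z\in\Tm:\ z^k=1\ \text{for all }k\in\Lambda\}.
\]
By almost periodicity, each point of $H$ is a limit of $\zeta(\omega)$ along a sequence $\omega\to+\infty$. Hence (\ref{hf}) gives $\max_H\|T_a\|\le\|G\|_\infty$.

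If every relation has coefficient sum zero, then $\lambda z\in H$ whenever $z\in H$ and $|\lambda|=1$. The maximum principle for $\lambda\mapsto T_a(\lambda z)$ on the unit disc yields $\gamma_{\rm rad}\le\max_H\|T_a\|\le\|G\|_\infty$. If $\Lambda=\{0\}$, then $H=\Tm$ and $\gamma_{\rm rad}=\gamma_a$. With Theorem~\ref{thm:limit}, this proves sufficiency in both cases.

Now let $0\ne k\in\Lambda$, with positive and negative parts $k^+$ and $k^-$. Feed the input into two chains of delay elements, containing $\tau_i$ respectively $k_i^+$ and $k_i^-$ times, and subtract their outputs. This is a system (\ref{G}) with $E=0$, $A_0=-I$ and strictly lower triangular $A_1,\dots,A_m$. It has index one and is strongly stable. We have $T_a(z)=z^{k^+}-z^{k^-}$, so $G=0$ and $\gamma_s=2$, whereas
\[
\gamma_{\rm rad}=\max_{0\le r\le1}\big|r^{\sum_ik_i^+}-r^{\sum_ik_i^-}\big|\le1.
\]
Thus the limit differs from $\gamma_s$. It also differs from $\|G\|_\infty$ if $\sum_ik_i\ne0$. \hfill$\Box$

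\begin{remark}
The condition in 1) holds for one delay and for rationally independent delays. It also holds for the dependent delays $(1-2\vartheta,1-\vartheta,1)$ with irrational $\vartheta\in(0,\frac12)$. It fails whenever two of the delays have a rational ratio.
\end{remark}

\section{Examples}\label{sec:ex}

\emph{Three different values.} Consider the strongly stable system
\begin{align*}
\dot x_1(t)&=-8x_1(t)+u(t),\\
0&=-x_2(t)+u(t),\\
0&=-x_3(t)+x_2(t-\tfrac12),\\
0&=-x_4(t)+x_2(t-1)-x_3(t-\tfrac12),
\end{align*}
with output $x_1+x_4$. Here $G(s)=1/(s+8)$ and $T_a(z)=z_2-z_1^2$, so that $T_a(r\zeta(\omega))=(r-r^2)e^{-j\omega}$. On the extremal mesh,
\[
\|G\|_\infty=\tfrac18,\qquad\lim_{N\to\infty}\|G_N\|_\infty=\tfrac14,\qquad\gamma_s=2.
\]
The two delayed paths cancel in $G$. In $G_N$ one of them passes through the filter once and the other twice. This leaves a peak near $\omega=2N$, which no refinement of the mesh removes.

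\emph{An equidistant mesh.} The algorithms of \cite{gm} accept any symmetric mesh, but symmetry alone does not ensure convergence. Take $\theta_i=i/N$ and the retarded system
\[
\dot x_1(t)=-x_1(t)+u(t),\quad\dot x_2(t)=-x_2(t)+x_1(t-1),
\]
with output $x_2$. Then $\|G\|_\infty=1$ and $G_N(s)=p_N(-1;s)/(s+1)^2$.

The product defining $w$ gives $|w'(-1)|=\binom{2N}{N}$. Since $w$ has $2N$ zeros and the mesh width is $1/N$, expanding that product at $-1$ and at $0$ gives
\[
|w^{(k)}(-1)|\le k(2N^2)^{k-1}|w'(-1)|,\quad|w^{(k)}(0)|\le(2N^2)^k.
\]
At $\omega=8N^2$ we obtain $d_N(\omega)\le16/15$. Since $\sum_{k\ge2}k4^{1-k}=7/9$, we also obtain $|F(-1;\omega)|\ge\frac{2}{9\omega}\binom{2N}{N}$. Therefore
\[
\|G_N\|_\infty\ge\frac{\binom{2N}{N}}{40N^2(1+64N^4)}\longrightarrow\infty.
\]

\section{Conclusion}\label{sec:conc}

On a Chebyshev mesh, the two-sided discretization never amplifies a delayed signal at any frequency. As a result, the prediction step of \cite{gm} converges on these meshes for every stable retarded system, with any number of delays. On the extremal mesh the discretization acts asymptotically as a common low-pass filter on all delays. For admissible systems with algebraic equations, the transition band of this filter contributes the gain $\gamma_{\rm rad}$ to the limit. Taking the maximum of the prediction and $\gamma_a$ recovers the strong $\Hi$ norm in the limit. These results concern the prediction step; we have not analyzed the local correction.

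\section{Appendix}

The proof of Theorem~\ref{thm:bound} rests on the following lemma. It is a discrete relative of the energy argument of Sonin and P\'olya \cite[Sec.~7.31]{szego} and of Makai's monotonicity theorem for the arches of a Sturm--Liouville function \cite{makai}. Put $\eta_k=1$ for even $k$ and $\eta_k=0$ for odd $k$.

\begin{lemma}\label{lem:rec}
Let $q$ be odd and $0<\epsilon_{q+1}<\epsilon_{q+2}<\cdots$. Define $v_q=v_{q+1}=0$ and
\begin{equation}\label{vrec}
v_{k+1}+v_{k-1}=\epsilon_k(v_k+\eta_k),\qquad k>q.
\end{equation}
Then $v_k>0$ for all odd $k>q$.
\end{lemma}

\noindent\textbf{Proof.\ } Put $y_k=v_k+\eta_k$ and
\[
Q_k=\epsilon_ky_{k-1}y_k-v_{k-1}^2-v_k^2,\qquad k>q.
\]
Multiply (\ref{vrec}) by $v_{k+1}-v_{k-1}=y_{k+1}-y_{k-1}$. This gives
\begin{align*}
\epsilon_ky_ky_{k+1}&=Q_k+v_k^2+v_{k+1}^2,\\
Q_{k+1}&=Q_k+(\epsilon_{k+1}-\epsilon_k)y_ky_{k+1}.
\end{align*}
Initially $Q_{q+1}=0$, $y_{q+1}=1$ and $y_{q+2}=\epsilon_{q+1}>0$, so $Q_{q+2}>0$. If $y_k>0$ and $Q_k>0$, the first identity gives $y_{k+1}>0$, and the second then gives $Q_{k+1}>0$. Hence $y_k>0$ for all $k>q$. For odd $k$ we have $y_k=v_k$. \hfill$\Box$

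\medskip
\noindent\textbf{Proof of Theorem \ref{thm:bound}.\ } We may assume $\omega>0$. By (\ref{w}), both meshes satisfy
\begin{equation}\label{ab}
\sin\phi\;w(\sin\phi)=\alpha\sin(\nu+1)\phi+\beta\sin(\nu-1)\phi
\end{equation}
with $\alpha,\beta\ge0$. Since $\sin(2l+1)\phi/\sin\phi=\sum_{|i|\le l}e^{2ji\phi}$, it follows that
\[
2\cos\phi\;w(\sin\phi)={\textstyle\sum_kg_ke^{jk\phi}},
\]
where $g_k\ge0$ for all $k$ and $g_k=0$ for even $k$.

Write $f(\phi)=F(\sin\phi;\omega)=\sum_kc_ke^{jk\phi}$, with $c_k=0$ for $|k|>\nu$. The relation $f(-\phi)=\overline{f(\phi)}$ shows that the $c_k$ are real. The relation $f(\pi-\phi)=f(\phi)$ shows that $c_{-k}=(-1)^kc_k$. Consequently
\begin{equation}\label{realf}
\Re f(\phi)=c_0+2\sum_{l>0,\ l\ \rm even}c_l\cos l\phi.
\end{equation}
Multiply (\ref{ode}) by $2\cos\phi$ and compare Fourier coefficients. With $\epsilon_k=2k/\omega$ we get
\begin{equation}\label{crec}
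c_{k-1}+c_{k+1}-\epsilon_kc_k=g_k,\qquad k\in\Z.
\end{equation}

Fix an odd $q\ge1$. Take $v_k$ from Lemma~\ref{lem:rec} and set $v_k=0$ for $k<q$. The expression $v_{k+1}+v_{k-1}-\epsilon_kv_k$ equals $\epsilon_k\eta_k$ for $k>q$ and vanishes for $k\le q$. Multiply (\ref{crec}) by $v_k$ and sum over $k$. All sums are finite, and shifting indices gives
\begin{equation}\label{sq}
s_q:=\sum_{l>q,\ l\ \rm even}l\,c_l=\frac\omega2\sum_{k\ \rm odd}g_kv_k\ \ge0.
\end{equation}
For even $l>0$,
\[
\sin l\phi=2\sin\phi\,\big(\cos\phi+\cos3\phi+\dots+\cos(l-1)\phi\big).
\]
Differentiating (\ref{realf}) therefore yields
\[
(\Re f)'(\phi)=-4\sin\phi\sum_{q=1,3,\dots,\nu-1}s_q\cos q\phi.
\]
For real $t$, (\ref{ode}) gives $\overline FF'=wF'-|F'|^2/(j\omega)$, and hence $(|F|^2)'=2w\,\Re F'$. Together with (\ref{ab}), this shows that
\begin{multline*}
(|f|^2)'(\phi)=-8\sum_{q=1,3,\dots,\nu-1}s_q\cos q\phi\\
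\times\big(\alpha\sin(\nu+1)\phi+\beta\sin(\nu-1)\phi\big).
\end{multline*}
Now use $2\cos q\phi\sin l\phi=\sin(l+q)\phi+\sin(l-q)\phi$, where $l=\nu\pm1\ge q$. By (\ref{sq}), $-(|f|^2)'$ is a nonnegative combination of the functions $\sin2k\phi$, $1\le k\le\nu$. So $|f|^2$ is a constant plus a nonnegative combination of the functions $\cos2k\phi$. The constant is the mean of $|f|^2$, and is also nonnegative. Division by $|f(0)|^2=d_N(\omega)^2$ completes the proof. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:filter}.\ } Throughout, $N$ is large. By Proposition~\ref{prop:rep} it suffices to consider $t>0$.

\emph{Step 1: the denominator.} Let $\rho_k=\prod_{i=0}^{k-1}(1-i^2/N^2)$. With $t=\sin\phi$, the power series of the Chebyshev polynomial of degree $\nu$ reads
\begin{equation}\label{cheb}
\cos\nu\phi=\sum_{k=0}^N(-1)^k\rho_k\frac{(\nu t)^{2k}}{(2k)!}.
\end{equation}
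Since $w(t)=-\frac{1-t^2}{\nu^2t}\frac{d}{dt}\cos\nu\phi$, formula (\ref{dN}) becomes
\begin{equation}\label{dsum}
d_N(\omega)=\sum_{k=0}^N\frac{\rho_k\,(1+2k/\nu^2)}{2k+1}\Big(\frac\nu\omega\Big)^{2k}.
\end{equation}
The inequalities $1-\sum x_i\le\prod(1-x_i)\le e^{-\sum x_i}$, valid for $x_i\in[0,1]$, give
\begin{equation}\label{rho}
1-\frac{k^3}{3N^2}\le\rho_k\le2e^{-k^3/(8N^2)},\qquad0\le k\le N.
\end{equation}
In particular $\rho_k\ge2/3$ for $k\le N^{2/3}$.

Put $\omega^*=\nu(1-N^{-1/3})^{-1/2}$. For $\omega\le\omega^*$ and $k\le N^{1/3}$ we have $(\nu/\omega)^{2k}\ge1/4$. These terms of (\ref{dsum}) give
\begin{equation}\label{dlog}
d_N(\omega)\gtrsim\log N,\qquad0<\omega\le\omega^*.
\end{equation}
For $0<\omega\le\nu$ put $x=(\nu-\omega)N^{-1/3}$. Then $(\nu/\omega)^{2k}\ge\exp(kxN^{-2/3})$, and the terms with $\frac12N^{2/3}\le k\le N^{2/3}$ give
\begin{equation}\label{dexp}
d_N(\omega)\gtrsim e^{x/2},\qquad0<\omega\le\nu.
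\end{equation}

\emph{Step 2: dependence on $t$ and $\omega$.} We use van der Corput's lemma \cite[Ch.~VIII, Sec.~1.2]{stein} in the following form. If $\Phi$ is real and smooth with $\Phi''\ge M>0$ on an interval, and $g\ge0$ is smooth and nonincreasing there, then $|\int ge^{j\Phi}|\lesssim M^{-1/2}\max g$. Let $t=\sin\psi\in(0,1]$. On $[\psi,\pi/2]$ the phases $\Phi=\pm\nu\phi-\omega\sin\phi$ satisfy $\Phi''\ge\omega t$. We claim that
\begin{equation}\label{Jt}
|J(1;\omega)-J(t;\omega)|\lesssim(Nt^3)^{-1/2},\qquad\omega>0.
\end{equation}
The difference equals
\[
\frac{j\omega}{\nu}\int_\psi^{\pi/2}\frac{\cos^2\phi}{\sin\phi}\,\sin\nu\phi\;e^{-j\omega\sin\phi}d\phi.
\]
Its modulus is $\lesssim\frac{\omega}{\nu t}(\omega t)^{-1/2}$, which proves (\ref{Jt}) for $\omega\le\nu$. For $\omega\ge\nu$ we first integrate by parts, using $w(1)=0$. The difference becomes
\[
w(t)e^{-j\omega t}+\int_\psi^{\pi/2}\!\Big(\cot\phi\cos\nu\phi-\frac{\sin\nu\phi}{\nu\sin^2\phi}\Big)e^{-j\omega\sin\phi}d\phi.
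\]
The term with $\cos\nu\phi$ is $\lesssim t^{-1}(\omega t)^{-1/2}$ by van der Corput's lemma. Each of the other two has modulus at most $1/(\nu t)$. This proves (\ref{Jt}).

Next,
\begin{multline*}
\partial_\omega J(1;\omega)=j\int_0^1e^{-j\omega z}w(z)\,dz\\
+\frac\omega\nu\int_0^{\pi/2}\cos^2\phi\,\sin\nu\phi\;e^{-j\omega\sin\phi}d\phi.
\end{multline*}
Since $|w(z)|\le\min\{1,1/(\nu z)\}$, the first term has modulus at most $(1+\log\nu)/\nu$. Split the second integral at $\sin\phi=N^{-1/3}$. The lower part is $\lesssim N^{-1/3}$ by its length. The upper part is $\lesssim\omega^{-1/2}N^{1/6}$ by van der Corput's lemma. Hence
\begin{equation}\label{Jw}
|\partial_\omega J(1;\omega)|\lesssim N^{-1/3},\qquad0<\omega\le\nu.
\end{equation}

\emph{Step 3: frequencies $\omega\ge\nu$.} Taylor expansion of $w$ at $t$ shows that
\[
F(t;\omega)=\omega\int_0^\infty e^{-\omega y}w(t-jy)\,dy.
\]
Let $0<t<1$, $\kappa=\sqrt{1-t^2}$ and $z=t-jy$. Then $\Re(1-z^2)=\kappa^2+y^2$. So $\phi=\arcsin z$ continues along this half-line with $|d\phi/dy|\le(\kappa^2+y^2)^{-1/2}$, and $|\Im\phi|\le\mathrm{arsinh}(y/\kappa)$. Moreover,
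\[
|\cot\phi|^2=|z^{-2}-1|\le2/t^2,\quad|\sin\nu\phi|\le\cosh(\nu\Im\phi).
\]
By (\ref{w}), and by (\ref{cheb}) at the angle $j\,\mathrm{arsinh}(y/\kappa)$,
\[
|w(t-jy)|\le\frac{\sqrt2}{\nu t}\sum_{k=0}^N\rho_k\frac{(\nu y/\kappa)^{2k}}{(2k)!}.
\]
Integration gives
\[
|F(t;\omega)|\le\frac{\sqrt2}{\nu t}\sum_{k=0}^N\rho_k\Big(\frac{\nu}{\kappa\omega}\Big)^{2k}.
\]
Suppose that $Nt^3\ge1$ and $(\nu/(\kappa\omega))^2\le1+2N^{-2/3}$. By (\ref{rho}), the last sum is at most
\[
2\sum_{k\ge0}\exp\Big(\frac{2k}{N^{2/3}}-\frac{k^3}{8N^2}\Big)\lesssim N^{2/3}.
\]
By (\ref{rep}), $|F(t;\omega)|=|d_N(\omega)-J(t;\omega)|$. Together with (\ref{Jt}), this yields
\[
|F(1;\omega)|\lesssim(Nt^3)^{-1/3}+(Nt^3)^{-1/2}\lesssim(Nt^3)^{-1/3}.
\]
The choice $t=N^{-1/3}$ is allowed for $\omega\ge\nu$, and $t=N^{-1/6}$ is allowed for $\omega\ge\omega^*$. Thus
\begin{equation}\label{F1}
|F(1;\omega)|\lesssim\begin{cases}1,&\omega\ge\nu,\\ N^{-1/6},&\omega\ge\omega^*.\end{cases}
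\end{equation}
Divide by $d_N(\omega)$, using (\ref{dlog}) up to $\omega^*$ and $d_N\ge1$ beyond. We get $|p_N(1;j\omega)|\lesssim1/\log N$ for all $\omega\ge\nu$, which is the range where $r_N=0$.

\emph{Step 4: frequencies $\omega\le\nu$.} By (\ref{F1}), $|d_N(\nu)-J(1;\nu)|\lesssim1$. Then (\ref{Jw}) gives $|d_N(\nu)-J(1;\omega)|\lesssim1+x$. From (\ref{rep}), (\ref{rN}), (\ref{dlog}) and (\ref{dexp}),
\[
|e^{-j\omega}p_N(1;j\omega)-r_N(\omega)|\lesssim\frac{1+x}{\max\{\log N,e^{x/2}\}}.
\]
The right-hand side is $\lesssim\log\log N/\log N$, as one sees by separating $x\le2\log\log N$ from larger $x$. With Step~3, this proves assertion 1) at $t=1$. By (\ref{rep}) and (\ref{Jt}), the quantity $e^{-j\omega t}p_N(t;j\omega)$ varies by $\lesssim(N\delta^3)^{-1/2}$ over $t\in[\delta,1]$. Assertion 1) follows.

\emph{Step 5: the transition band.} By (\ref{dsum}), $d_N(\nu)\lesssim\log N$. Since $d_N(\omega_N)=d_N(\nu)/(1-r)$, estimate (\ref{dexp}) gives $\nu-\omega_N=O(N^{1/3}\log\log N)$. Hence $\omega_N/\nu\to1$.

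Consider any sequence of frequencies with $\omega/\nu\to1$, and fix $\epsilon>0$. The number $-\omega d_N'(\omega)$ is the sum (\ref{dsum}) with its $k$th term multiplied by $2k$. The terms with $k\le\epsilon N$ contribute at most $\epsilon\nu\,d_N(\omega)$. By (\ref{rho}), the others contribute at most
\[
4\sum_{k>\epsilon N}\exp\Big(k\Big(2\log\frac\nu\omega-\frac{\epsilon^2}8\Big)\Big)\to0.
\]
Thus $\limsup|d_N'(\omega)|/d_N(\omega)\le\epsilon$. As $\epsilon$ is arbitrary, $d_N'/d_N\to0$ along every such sequence. The mean value theorem for $\log d_N$ now gives $d_N(\omega_N+h)/d_N(\omega_N)\to1$, uniformly for bounded $h$. By (\ref{rN}), this proves assertion 2). \hfill$\Box$

\end{document}
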